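# Superconvergent Solutions of Constrained Learning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Requirements on a learned model are often imposed as constraints and enforced by dual ascent. When the parametrization is non-convex, the resulting model may be infeasible even if the multipliers are optimal. Elenter, Chamon and Ribeiro bounded its constraint violation by $O(\sqrt\nu)$, where $\nu$ is the approximation error of the model class. We determine the best constant in this bound and show that their hypotheses allow no better rate. We then use a property of neural networks and kernel expansions that those hypotheses omit: a mixture of two models is a model whose width is the sum of theirs. If the functional solution is regular, this property makes the violation decay *faster than the approximation error itself*. For two-layer networks with $K$ neurons and bounded output weights, the guarantee improves from $O(K^{-1/4})$ to the optimal $O(K^{-1})$, and the duality gap is $O(K^{-2})$. For general architectures with $\nu=O(K^{-s})$, the exponent $s/2$ improves to the sharp exponent $s+\min(s,1/2)$, on average over widths. The last iterate of dual ascent reaches these accuracies at a linear rate.

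## 1 Introduction

Learning systems must often satisfy fairness, safety or robustness specifications. A direct way to impose them is to constrain the risk minimization problem and solve its Lagrangian dual, which requires only a sequence of unconstrained problems. For rich models, the dual value approximates the constrained optimum (Chamon & Ribeiro, 2020; Chamon et al., 2023). An individual Lagrangian minimizer can nevertheless be infeasible, so many guarantees are stated for randomized predictors (Agarwal et al., 2018; Cotter et al., 2019).

Elenter et al. (2024, Theorem 3.1) obtained a guarantee for deterministic predictors. Suppose that the model class approximates a convex function class within $\nu$. Under strong convexity, smoothness and constraint qualifications, they proved that every Lagrangian minimizer at an optimal multiplier is $O(\sqrt\nu)$-feasible and $O(\sqrt\nu)$-optimal. Boero et al. (2026, Theorem 1) obtained the same rate for pointwise constraints, without smoothness or a rank condition. Other recent work changes the dual problem by augmentation (Boero et al., 2025), or proves asymptotic feasibility up to a problem-dependent residual for non-convex losses (Rahimi et al., 2026).

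We first show that $\sqrt\nu$ is optimal under the hypotheses of Elenter et al. Our main result is that the situation is much better for architectures whose models can be run in parallel and averaged. The distance from a model to the functional solution is typically of order $\nu$, so a Lipschitz estimate based on that distance cannot give a violation below $\nu$. We show that the error is almost orthogonal to the constraint gradients, and that the violation can be as small as $\nu^2$. This requires a regularity assumption on the functional solution. We give counterexamples showing that neither this assumption nor the mixing property can be dropped.

The argument adapts the duality method of Aubin (1967) and Nitsche (1968) from finite element analysis. That method relies on the residual being orthogonal to a linear trial space. Our classes are non-convex and have no such orthogonality. We obtain an approximate substitute from the fact that a few additional neurons can only bring a small improvement. To do so, we use Maurey's sampling argument (Pisier, 1981), its refinement by covering numbers (Makovoz, 1996), and the greedy step of Jones (1992) and Barron (1993). Pruning nearby neurons also appears in Freeman & Bruna (2017). Duality gaps that decrease with width are known for other formulations: Zhang et al. (2018) use the Shapley–Folkman lemma to obtain a normalized gap of $O(1/K)$ for networks with $K$ branches.

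## 2 Constrained Learning

### 2.1 Parametrized and functional problems

Let $\mathcal F$ be a compact convex subset of an $L^2$ space, with norm $\|\cdot\|$ and diameter at most $R$. Let $\ell_0,\dots,\ell_m$ be functionals on $\mathcal F$, typically risks $\ell_i(\phi)=\mathbb E[\tilde\ell_i(\phi(x),y)]$, and write $\ell=(\ell_1,\dots,\ell_m)$. Given a model class $\mathcal F_\theta\subseteq\mathcal F$, the parametrized and unparametrized problems are

$$
P_p^\star=\inf\{\ell_0(f):f\in\mathcal F_\theta,\ \ell(f)\preceq0\},\qquad
P_u^\star=\min\{\ell_0(\phi):\phi\in\mathcal F,\ \ell(\phi)\preceq0\}.
$$

We mostly consider families of model classes $\mathcal F_K\subseteq\mathcal F$ indexed by a width $K\ge1$. When $\mathcal F_\theta=\mathcal F_K$, we replace the subscript $p$ by $K$.

**Example 2.1: Two-layer networks and other atomic classes.** Let $\mathcal D$ be a compact set of atoms and let $\mathcal F=\overline{\operatorname{conv}}\,\mathcal D$. Let $\mathcal F_K$ consist of the convex combinations of at most $K$ atoms. If the atoms are neurons multiplied by scalars in $[-B,B]$, then $\mathcal F_K$ is the set of networks with $K$ neurons whose output weights have absolute sum at most $B$. Kernel expansions and ensembles have the same form. By Maurey's lemma (Pisier, 1981), every element of $\mathcal F$ is within $R/\sqrt K$ of $\mathcal F_K$.

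We say that $\mathcal D$ has *covering exponent* $\alpha\ge0$ if, for every $n\ge1$, it is a union of $n$ sets of diameter at most $Rn^{-\alpha}$. The value $\alpha=0$ is always valid.

### 2.2 Dual learning

For $\lambda\succeq0$, define the Lagrangian, the dual function and the dual value by

$$
L(\phi,\lambda)=\ell_0(\phi)+\lambda^T\ell(\phi),\qquad
g_p(\lambda)=\inf_{f\in\mathcal F_\theta}L(f,\lambda),\qquad
D_p^\star=\sup_{\lambda\succeq0}g_p(\lambda).
$$

A model $f\in\mathcal F_\theta$ is a *$\rho$-minimizer at $\lambda$* if $L(f,\lambda)\le g_p(\lambda)+\rho$. If also $g_p(\lambda)\ge D_p^\star-\rho$, we call $(f,\lambda)$ a *$\rho$-dual solution*. The theorem of Elenter et al. concerns *exact* dual solutions, for which $\rho=0$.

Dual ascent starts from $\lambda(1)=0$. At iteration $t$, it obtains a $\rho$-minimizer $f(t)$ at $\lambda(t)$ and sets

$$
\lambda(t+1)=\big[\lambda(t)+\eta\,\ell(f(t))\big]_+ . \tag{1}
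$$

## 3 Superconvergent Solutions of Constrained Learning Problems

We begin with two basic assumptions.

**Assumption 3.1.** The functionals $\ell_0,\dots,\ell_m$ are convex and $M$-Lipschitz on $\mathcal F$, the objective $\ell_0$ is $\mu_0$-strongly convex, and the unparametrized problem is feasible.

**Assumption 3.2.** For each $\phi\in\mathcal F$, some $f\in\mathcal F_\theta$ satisfies $\|f-\phi\|\le\nu$.

Let $\phi^\star$ be the unique solution of the unparametrized problem. The following proposition describes the worst case under these assumptions.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, let $(f,\lambda)$ be an exact dual solution and put $\varepsilon=M\nu(1+\|\lambda\|_1)$. Then*

$$
\|\ell(f)-\ell(\phi^\star)\|_\infty\le\Gamma:=M\sqrt{8\varepsilon/\mu_0},\qquad
|P_p^\star-\ell_0(f)|\le(P_p^\star-D_p^\star)+\varepsilon+\|\lambda\|_1\Gamma .
$$

*For every prescribed value of $\|\lambda\|_1$, the ratio $\max_{i\ge1}\ell_i(f)/\Gamma$ can be arbitrarily close to $1$. This occurs for arbitrarily small $\nu$, on instances satisfying all hypotheses of Elenter et al. (2024, Theorem 3.1).*

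The feasibility bound of Elenter et al. equals $\Gamma$ multiplied by $\frac{\sqrt m}{2}[1+\kappa_1\kappa_0(1+\Delta)]$, where $\kappa_0,\kappa_1$ are condition numbers and $\Delta$ bounds the optimal multipliers. Our upper bound is the finite-constraint counterpart of that of Boero et al. (2026), which has the same constant when their other error terms vanish. What the proposition adds is that this constant is optimal. A better rate therefore needs further structure, which we now introduce.

**Assumption 3.3.** Each $\mathcal F_K$ satisfies Assumption 3.2 with $\nu=\bar\nu K^{-s}$, for fixed $\bar\nu,s>0$. Moreover,

$$
(1-t)\mathcal F_K+t\mathcal F_k\subseteq\mathcal F_{K+k}\qquad\text{for all }K,k\ge1,\ t\in[0,1]. \tag{2}
$$

Example 2.1 satisfies this assumption with $s=1/2$ and $\bar\nu=R$. The mixing property (2) also holds when $\mathcal F_K$ consists of the networks in $\mathcal F$ of a fixed depth and width at most $K$, with a linear output layer. Indeed, two such networks can be placed side by side. None of these classes needs to be convex.

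Write $\mathcal V=\mathcal F-\mathcal F$, which is convex and symmetric.

**Assumption 3.4.** The functionals $\ell_0,\dots,\ell_m$ have $\beta$-Lipschitz gradients on $\mathcal F$. For the Jacobian $J=D\ell(\phi^\star)$, the set $J\mathcal V\subseteq\mathbb R^m$ contains the Euclidean ball of radius $\sigma>0$ about the origin.

These are the smoothness and full-rank hypotheses of Elenter et al., with the rank measured on the span of $\mathcal V$. The last assumption is the regularity of the functional solution.

**Assumption 3.5.**

1. There is $\gamma\in(0,1]$ such that $\phi^\star+\gamma\mathcal V\subseteq\mathcal F$.
2. For an optimal multiplier $\lambda_u^\star$ of the unparametrized problem, there are $A,\tau\ge0$ and $z_1,\dots,z_m\in A\mathcal V$ such that, for all $\phi\in\mathcal F$,

$$
\big|\langle\nabla_\phi L(\phi,\lambda_u^\star)-\nabla_\phi L(\phi^\star,\lambda_u^\star),z_i\rangle-\langle\nabla\ell_i(\phi^\star),\phi-\phi^\star\rangle\big|\le\tau\|\phi-\phi^\star\|^2 .
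$$

Part 1 and Assumption 3.4 imply Slater's condition, so $\lambda_u^\star$ exists.

To interpret the assumption, let $\mathcal F$ be a ball of a smoothness norm, such as a Barron, Hölder or RKHS norm. Part 1 says that the norm of $\phi^\star$ is strictly below the radius. It yields the stationarity equation that Elenter et al. also use in proving their Lemma 3.1. Part 2 says that the inverse Hessian of the Lagrangian maps each constraint gradient to a function of finite norm.

For instance, take scalar predictions, losses with bounded Lipschitz second derivatives, and strongly convex $\tilde\ell_0$. By Taylor's formula, part 2 holds whenever the functions

$$
z_i(x)=\frac{\mathbb E[\tilde\ell_i'(\phi^\star(x),y)\mid x]}{\mathbb E\big[(\tilde\ell_0''+\sum_j\lambda^\star_{u,j}\tilde\ell_j'')(\phi^\star(x),y)\mid x\big]}
$$

are bounded and have finite norm. For least squares with linearly independent moment constraints $\mathbb E[z_i(x)\phi(x)]\le c_i$, both parts hold if the regression function and the $z_i$ have finite norm and the radius is large enough.

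### 3.1 Feasibility and optimality beyond the approximation error

From now on, $C,c,k_0,K_0$ denote positive constants depending only on $m$, $R$, $\|\lambda_u^\star\|_1$, the constants in the assumptions, and the exponent $\alpha$ or $a$ below. The values of $C$ and $c$ may change between lines.

> **Theorem 3.1.** *Under Assumptions 3.1 and 3.3–3.5, there are numbers $\delta_K>0$ with the following properties. For $K\ge K_0$ and $\rho\in[0,1]$, every $\rho$-dual solution $(f,\lambda)$ over $\mathcal F_K$ satisfies*
>
> $$
> \|\ell(f)-\ell(\phi^\star)\|_\infty+|P_K^\star-\ell_0(f)|+\|\lambda-\lambda_u^\star\|_2\le C(\delta_K+\sqrt\rho), \tag{3}
> $$
>
> *and the duality gap satisfies $0\le P_K^\star-D_K^\star\le C\delta_K^2$. The numbers $\delta_K$ can be chosen as follows.*
>
> *(a) For the atomic classes of Example 2.1 with covering exponent $\alpha\ge0$,*
>
> $$
> \delta_K\le CK^{-1-\alpha}\qquad\text{for every }K\ge K_0 .
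> $$
>
> *(b) For a general family and any fixed $a\in(0,s)$ with $a\le1/2$, we have $\delta_K\le CK^{-s}$ and*
>
> $$
> \Big(\frac1N\sum_{K=N}^{2N-1}\delta_K^2\Big)^{1/2}\le CN^{-s-a}\qquad\text{for every }N\ge K_0 .
> $$

Since $\ell(\phi^\star)\preceq0$, inequality (3) bounds the constraint violation. It holds for every Lagrangian minimizer of the unmodified dual problem. Mixtures of models occur only in the analysis.

For two-layer networks, inserting $\nu=R/\sqrt K$ into the earlier bounds gives a violation of $O(K^{-1/4})$ (Elenter et al., 2024) and a duality gap of $O(K^{-1/2})$ (Chamon et al., 2023). Part (a) gives $O(K^{-1})$ and $O(K^{-2})$, that is, $O(\nu^2)$ and $O(\nu^4)$.

In part (b), Markov's inequality gives $\delta_K\le Cp^{-1/2}K^{-s-a}$ for all but a fraction $p$ of the widths in $[N,2N)$. The rate is $K^{-s-1/2}$ when $s>1/2$. When $s\le1/2$, every exponent below $2s$ is attained. The earlier rate is $K^{-s/2}$.

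The next result shows that these exponents, the averaging over widths, and the added hypotheses are all needed. For $m=1$, let $V_K$ be the supremum of $\ell_1(f)$ over exact dual solutions in $\mathcal F_K$.

**Proposition 3.2.** *Fix $s>0$. The following occur with a quadratic objective and one linear constraint.*

1. *For each $K$, there is an instance of Theorem 3.1(a), with $\alpha=0$ and constants independent of $K$, for which $V_K\ge1/(2K+2)$.*
2. *There is an instance of Theorem 3.1(b) with $\frac1N\sum_{K=N}^{2N-1}V_K\ge cN^{-s-\min(s,1/2)}$ for all $N\ge8$. There is another with $V_K\ge K^{-s}$ whenever $K$ is a power of two.*
3. *If only (2) is dropped, one can have $V_K\ge K^{-s}$ for all $K$. If only Assumption 3.5(1) is dropped, one can have $V_K\ge(2K)^{-s/2}$ for all $K$. If $z_i\in A\mathcal V$ is weakened to $z_i\in L^2$, then for any $r\in(0,s)$ the average above can be at least $cN^{-s-r}$.*

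### 3.2 Proof outline

Complete proofs are in the Appendix. The statements in this subsection assume the hypotheses of Theorem 3.1. Define

$$
\mathcal E(\phi)=L(\phi,\lambda_u^\star)-P_u^\star,\qquad
e_K=\inf_{\mathcal F_K}\mathcal E,\qquad
v(\phi)=\ell(\phi)-\ell(\phi^\star).
$$

The central quantity is the *weak residual*

$$
W(f)=\sup_{\psi\in\mathcal F}\langle\nabla\mathcal E(f),\phi^\star-\psi\rangle .
$$

It tests the gradient only against functions in $\mathcal F$, so it can be much smaller than $\|f-\phi^\star\|$.

#### 3.2.1 Width perturbation

The Aubin–Nitsche argument reduces the constraint error to the weak residual and a second-order term.

**Lemma 3.1.** *Every $f\in\mathcal F$ satisfies $\|v(f)\|_2\le C(W(f)+\mathcal E(f))$.*

If $W(f)$ were large, mixing $f$ with a narrow model would reduce $\mathcal E$ substantially. For atomic classes this is impossible, because a neuron can always be removed at cost $O(K^{-2})$. For general families it can happen only at a few widths, because the improvements telescope.

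**Lemma 3.2.** *There are numbers $0<\epsilon_K\le CK^{-s}$ such that, for all $K\ge1$ and $f\in\mathcal F_K$,*

$$
e_K+\sqrt{e_K-e_{K+1}}\le C\epsilon_K,\qquad
W(f)\le C\big(\sqrt{\mathcal E(f)-e_K}+\epsilon_K\big). \tag{4}
$$

*In case (a), where we take $s=1/2$, one may choose $\epsilon_K=K^{-1-\alpha}$. In case (b), one may choose them so that $\sum_{K=N}^{4N}\epsilon_K^2\le CN^{1-2s-2a}$ for all $N\ge1$.*

#### 3.2.2 Multiplier perturbation

These lemmas control minimizers at $\lambda_u^\star$, whereas dual learning uses a multiplier that depends on $K$. To pass from one to the other, we reserve a constant number $k_0$ of neurons and use them to adjust the constraint values.

**Proposition 3.3.** *There are $k_0$ and $K_0>2k_0$ such that, for $K\ge K_0$, the number $\delta_K:=\sum_{i=0}^{k_0}\epsilon_{K-i}$ is at most $1$ and $0\le P_K^\star-D_K^\star\le C\delta_K^2$. Moreover, let $f\in\mathcal F_K$ be a $\rho$-minimizer at any $\lambda\succeq0$, and put $d=\lambda-\lambda_u^\star$ and $\omega=\delta_K+\sqrt\rho$. Then*

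$$
\|v(f)\|_2+|P_K^\star-\ell_0(f)|\le C(\omega+\|d\|_2), \tag{5}
$$

$$
\max\big\{g_K(\lambda)-g_K(\lambda_u^\star),\ d^Tv(f)\big\}\le C\omega^2-c\min(\|d\|_2,\|d\|_2^2). \tag{6}
$$

At a dual solution, (6) forces $\|d\|_2=O(\omega)$, and (5) then gives the theorem.

## 4 Last Iterate Convergence

Elenter et al. (2024, Proposition 4.1) bound the violation at the best dual iterate. Their bound allows stochastic updates and has an error floor of order $\sqrt{\nu+\eta+\rho}$. For the updates (1), inequality (6) controls every iterate, with a floor that does not depend on the step size.

> **Proposition 4.1.** *Under the hypotheses of Theorem 3.1, there are constants $K_1,\eta_0,\rho_0>0$ such that, for $K\ge K_1$, $0<\eta\le\eta_0$ and $\rho\le\rho_0$, every run of (1) over $\mathcal F_K$ satisfies*
>
> $$
> \|\ell(f(t))-\ell(\phi^\star)\|_\infty+|P_K^\star-\ell_0(f(t))|\le C\big(e^{-c\eta(t-1)}+\delta_K+\sqrt\rho\big)\qquad\text{for all }t\ge1 .
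> $$

For two-layer networks with $\rho=O(K^{-2})$ and a fixed step size, all iterates after the first $O(\log K)$ are therefore $O(1/K)$-feasible and $O(1/K)$-optimal.

## 5 Conclusion

If only the approximation error of a parametrization is known, dual learning can violate the constraints by order $\sqrt\nu$. For regular problems and architectures closed under mixing, the violation decays faster than $\nu$, and we have determined its exponent. Two questions remain. For general families with $s\le1/2$, our upper and lower bounds differ by an arbitrarily small power of the width. Also, our results concern population risks and assume approximate global minimization of the Lagrangian, so a sharp treatment of sampling error is still needed.

## A Appendix

### A.1 Proof of Proposition 3.1: The worst case without mixing

**Upper bound.** The minimax theorem on the compact convex set $\mathcal F$ gives $P_u^\star=\sup_{\lambda'\succeq0}\min_{\mathcal F}L(\cdot,\lambda')\le D_p^\star$. Hence

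$$
L(\phi^\star,\lambda)\le P_u^\star\le D_p^\star=L(f,\lambda).
$$

The function $L(\cdot,\lambda)$ is $M(1+\|\lambda\|_1)$-Lipschitz, so Assumption 3.2 gives $L(\cdot,\lambda)\ge D_p^\star-\varepsilon$ on $\mathcal F$. For any $\phi\in\mathcal F$ with $L(\phi,\lambda)\le D_p^\star$, strong convexity yields

$$
D_p^\star-\varepsilon\le L\Big(\frac{\phi+\phi^\star}2,\lambda\Big)\le D_p^\star-\frac{\mu_0}8\|\phi-\phi^\star\|^2 . \tag{7}
$$

Taking $\phi=f$ and using Lipschitz continuity proves the first bound.

Next, $\lambda^T\ell(\phi^\star)=L(\phi^\star,\lambda)-P_u^\star\in[-\varepsilon,0]$. Thus $|D_p^\star-\ell_0(f)|=|\lambda^T\ell(f)|\le\varepsilon+\|\lambda\|_1\Gamma$, which proves the second bound.

**Sharpness.** Fix $\Lambda\ge0$ and $r>0$. Take $\nu$ small enough that $\nu$ and $h=\sqrt{2(1+\Lambda)\nu}$ are less than $r$. Set $f_\pm=(\pm h,0,0)$ and

$$
\mathcal F=[-r,r]\times[0,r]\times[-r,r],\qquad
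\mathcal F_\theta=\{x\in\mathcal F:x_2\ge\nu\}\cup\{f_+,f_-\},
$$

$$
\ell_0(x)=\tfrac12\|x\|^2+x_2-\Lambda rx_3,\qquad \ell_1(x)=x_1+h,\qquad \ell_2(x)=x_2+rx_3 .
$$

Assumptions 3.1 and 3.2 hold with $\mu_0=1$ and $M=1+(2+\Lambda)r$. At $\lambda=(0,\Lambda)$, the Lagrangian is $\frac12\|x\|^2+(1+\Lambda)x_2$, and its minimizers over $\mathcal F_\theta$ are $f_\pm$. Since $\ell(f_-)=0$, we have $g_p(\lambda')\le\ell_0(f_-)=g_p(\lambda)$ for all $\lambda'$. So $(f_+,\lambda)$ is an exact dual solution, and

$$
\ell_1(f_+)=2h=M^{-3/2}\,\Gamma .
$$

The factor $M^{-3/2}$ tends to $1$ as $r\to0$.

The losses are $1$-smooth and the constraint gradients are independent. The remaining hypothesis of Elenter et al. asks for a point whose constraint values are strictly below zero and below those of all Lagrangian minimizers, over $\mathcal F$ or $\mathcal F_\theta$, at maximizers of $g_p$. Fix $r$ and let $\nu\to0$. The constraint values of $(-r,\nu,-r)\in\mathcal F_\theta$ tend to $(-r,-r^2)$, so the maximizers of $g_p$ stay bounded. By (7), all the minimizers in question, including $f_-$, are within $O(\sqrt\nu)$ of $\phi^\star$. Their constraint values therefore tend to zero uniformly, and the hypothesis holds for small $\nu$. ∎

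### A.2 Proof of Lemma 3.1: Constraint error and weak residual

We first record facts used throughout. The function $\mathcal E$ is $\mu_0$-strongly convex and $b$-smooth, where $b=\beta(1+\|\lambda_u^\star\|_1)$. It is minimized over $\mathcal F$ at $\phi^\star$, with value zero. By Assumption 3.5(1), $\langle\nabla\mathcal E(\phi^\star),w\rangle=0$ for all $w\in\mathcal V$. Consequently, for $f\in\mathcal F$ and $w\in\mathcal V$,

$$
\frac{\mu_0}2\|f-\phi^\star\|^2\le\mathcal E(f)\le\frac b2\|f-\phi^\star\|^2,\qquad
|\langle\nabla\mathcal E(f),w\rangle|\le b\|f-\phi^\star\|\,\|w\| . \tag{8}
$$

In particular, $0\le e_K\le CK^{-2s}$. The classes are nested by (2), so $e_K$ is nonincreasing. Taking $\psi=\phi^\star\pm\gamma w$ in the definition of $W$ gives

$$
|\langle\nabla\mathcal E(f),w\rangle|\le W(f)/\gamma\qquad(w\in\mathcal V). \tag{9}
$$

Smoothness of $\ell_i$ and Assumption 3.5(2) now imply

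$$
|v_i(f)|\le|\langle\nabla\mathcal E(f),z_i\rangle|+(\tau+\beta/2)\|f-\phi^\star\|^2
\le\frac A\gamma W(f)+\frac{2\tau+\beta}{\mu_0}\mathcal E(f).\qquad∎
$$

### A.3 Proof of Lemma 3.2: Width perturbation

We claim that, for $f\in\mathcal F_K$ and $h\in\mathcal F_k$,

$$
\langle\nabla\mathcal E(f),\phi^\star-h\rangle\le\big(\|f-\phi^\star\|+\|h-\phi^\star\|\big)\sqrt{2b\,(\mathcal E(f)-e_{K+k})}. \tag{10}
$$

Put $r=\|f-\phi^\star\|+\|h-\phi^\star\|$ and $\Delta=\mathcal E(f)-e_{K+k}$. By (8), $0\le\Delta\le br^2/2$. For $t\in(0,1]$, property (2) and smoothness give

$$
e_{K+k}\le\mathcal E((1-t)f+th)\le\mathcal E(f)-t\langle\nabla\mathcal E(f),f-h\rangle+\tfrac12bt^2r^2 .
$$

Take $t=\sqrt{2\Delta/b}/r$, or let $t\to0$ if $\Delta=0$. This yields $\langle\nabla\mathcal E(f),f-h\rangle\le r\sqrt{2b\Delta}$. Convexity gives $\langle\nabla\mathcal E(f),\phi^\star-f\rangle\le0$, and adding the two inequalities proves (10).

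#### A.3.1 Atomic classes

Write any $f\in\mathcal F_{K+1}$ as a convex combination of $K+1$ atoms with positive weights, repeating atoms if necessary. More than $(K+1)/2$ of the weights are at most $2/(K+1)$. Cover $\mathcal D$ by $n=\lfloor(K+1)/2\rfloor\ge K/2$ sets of diameter at most $Rn^{-\alpha}$. Then two terms $ph$ and $p'h'$ of the combination satisfy

$$
p,p'\le\frac2{K+1},\qquad \|h-h'\|\le R(K/2)^{-\alpha}.
$$

Replace $ph+p'h'$ by $(p+p')h$ with probability $p/(p+p')$, and by $(p+p')h'$ otherwise. The resulting $\tilde f$ lies in $\mathcal F_K$, has mean $f$, and satisfies $\mathbb E\|\tilde f-f\|^2=pp'\|h-h'\|^2$. By smoothness,

$$
e_K\le\mathbb E\,\mathcal E(\tilde f)\le\mathcal E(f)+CK^{-2-2\alpha}.
$$

Thus $e_K-e_{K+1}\le CK^{-2-2\alpha}$. Since $e_K\to0$, summation gives $e_K\le CK^{-1-2\alpha}$. This proves the first inequality in (4) with $\epsilon_K=K^{-1-\alpha}$.

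The supremum defining $W$ can be restricted to $\mathcal D=\mathcal F_1$. For $f\in\mathcal F_K$, inequality (10) with $k=1$ therefore gives

$$
W(f)\le C\sqrt{\mathcal E(f)-e_{K+1}}\le C\big(\sqrt{\mathcal E(f)-e_K}+K^{-1-\alpha}\big).
$$

#### A.3.2 General families

Let $s'=(a+s)/2$, and fix an integer $q\ge2$ with $q^{s-s'}\ge1/\gamma$. Define

$$
\epsilon_K=K^{-s-s'}+\sum_{j\ge0:\ q^j\le K}q^{-js'}\sqrt{e_K-e_{K+q^j}} .
$$

The bound $e_K\le CK^{-2s}$ gives $\epsilon_K\le CK^{-s}$ and $e_K\le C\epsilon_K$. The term $j=0$ gives $\sqrt{e_K-e_{K+1}}\le\epsilon_K$.

**The residual bound.** Let $f\in\mathcal F_K$ and $\xi=\mathcal E(f)-e_K$. If $\xi\ge K^{-2s}$, then $\mathcal E(f)\le C\xi$, and (8) gives $W(f)\le C\sqrt\xi$. We may therefore assume $\xi<K^{-2s}$, so that $\|f-\phi^\star\|\le CK^{-s}$.

Let $q^n\le K<q^{n+1}$ and fix $\psi_0\in\mathcal F$. For $j=0,\dots,n$, choose $h_j\in\mathcal F_{q^j}$ with $\|\psi_j-h_j\|\le\bar\nu q^{-js}$, and set

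$$
\psi_{j+1}=\phi^\star+\gamma(\psi_j-h_j).
$$

Assumption 3.5(1) ensures that $\psi_{j+1}\in\mathcal F$. By induction,

$$
\psi_0-\phi^\star=\sum_{j=0}^n\gamma^{-j}(h_j-\phi^\star)+\gamma^{-n}(\psi_n-h_n).
$$

We have $\|\psi_0-\phi^\star\|\le R$ and $\|\psi_j-\phi^\star\|\le\bar\nu q^{-(j-1)s}$ for $j\ge1$. Hence $\|h_j-\phi^\star\|+\|f-\phi^\star\|\le Cq^{-js}$ for $0\le j\le n$.

Apply (10) to each term of the sum and (8) to the remainder. Since $\gamma^{-j}q^{-js}\le q^{-js'}$, we obtain

$$
\langle\nabla\mathcal E(f),\phi^\star-\psi_0\rangle
\le C\sum_{j=0}^nq^{-js'}\sqrt{\xi+e_K-e_{K+q^j}}+CK^{-s}q^{-ns'}
\le C(\sqrt\xi+\epsilon_K).
$$

Taking the supremum over $\psi_0$ completes the proof of (4).

**The average bound.** Since $e_K$ is nonnegative and nonincreasing, telescoping gives $\sum_{K\ge N}(e_K-e_{K+k})\le ke_N$ for every $k\ge1$. By Minkowski's inequality,

$$
\Big(\sum_{K=N}^{4N}\epsilon_K^2\Big)^{1/2}\le CN^{1/2-s-s'}+CN^{-s}\sum_{j:\ q^j\le4N}q^{-js'}q^{j/2}.
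$$

Because $a\le1/2$, each term satisfies $q^{j/2}\le(4N)^{1/2-a}q^{ja}$. Because $a<s'$, the series $\sum_jq^{-j(s'-a)}$ converges. The right-hand side is therefore at most $CN^{1/2-s-a}$. ∎

### A.4 Proof of Proposition 3.3: Multiplier perturbation

Since $\mathcal E\le bR^2/2$ on $\mathcal F$, Lemmas 3.1 and 3.2 give, for every $k\ge1$ and $f\in\mathcal F_k$,

$$
\mathcal E(f)+W(f)+\|v(f)\|_2\le C\big(\sqrt{\mathcal E(f)-e_k}+\epsilon_k\big). \tag{11}
$$

With $d=\lambda-\lambda_u^\star$, complementary slackness gives the identities

$$
\ell_0(\phi)=P_u^\star+\mathcal E(\phi)-\lambda_u^{\star T}v(\phi),\qquad
L(\phi,\lambda)=P_u^\star+\lambda^T\ell(\phi^\star)+\mathcal E(\phi)+d^Tv(\phi). \tag{12}
$$

#### A.4.1 Adjusting the constraint values

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Choose $w_i\in\mathcal V$ with $Jw_i=\sigma\mathbf e_i$. Fix $k_1$ with $mM\bar\nu k_1^{-s}\le\gamma\sigma/4$, and put $k_0=mk_1$. Choose $h_i^\pm\in\mathcal F_{k_1}$ within $\bar\nu k_1^{-s}$ of $\phi^\star\pm\gamma w_i$.

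Lipschitz continuity and Assumption 3.5(1) imply $\|Jw\|_1\le mM\|w\|$ for $w\in\mathcal V$. Hence

$$
\|J(h_i^\pm-\phi^\star)\mp\gamma\sigma\mathbf e_i\|_1\le\gamma\sigma/4 . \tag{13}
$$

Write $\delta=\delta_K$. For $K>2k_0$ we have $\delta\le CK^{-s}$, so we can make $\delta$ smaller than any fixed constant by increasing $K_0$.

Choose $f_0\in\mathcal F_{K-k_0}$ with $\mathcal E(f_0)\le e_{K-k_0}+\delta^2$. By (4), $e_{K-k_0}-e_K\le C\delta^2$. Using (11) at width $K-k_0$, and then (8), we obtain

$$
\mathcal E(f_0)\le e_K+C\delta^2,\qquad W(f_0)+\|v(f_0)\|_2\le C\delta,\qquad \|f_0-\phi^\star\|\le C\sqrt\delta . \tag{14}
$$

For $\pi\in\mathbb R^m$ with $\|\pi\|_1\le1$, define

$$
f_\pi=f_0+\sum_{i:\,\pi_i\ne0}|\pi_i|\big(h_i^{\operatorname{sgn}\pi_i}-f_0\big).
$$

This is continuous in $\pi$. Repeated use of (2) shows that $f_\pi\in\mathcal F_K$, and convexity of $\mathcal V$ gives $f_\pi-f_0\in\|\pi\|_1\mathcal V$. Smoothness, (9) and (14) imply

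$$
\mathcal E(f_\pi)\le\mathcal E(f_0)+\frac{\|\pi\|_1W(f_0)}\gamma+\frac{bR^2}2\|\pi\|_1^2\le e_K+C(\delta^2+\|\pi\|_1^2). \tag{15}
$$

The segment from $f_0$ to $f_\pi$ lies within $C(\sqrt\delta+\|\pi\|_1)$ of $\phi^\star$. By smoothness, $v(f_\pi)-v(f_0)$ differs by at most $C(\sqrt\delta+\|\pi\|_1)\|\pi\|_1$ from

$$
J(f_\pi-f_0)=\sum_{i:\,\pi_i\ne0}|\pi_i|\,J\big(h_i^{\operatorname{sgn}\pi_i}-\phi^\star\big)-\|\pi\|_1J(f_0-\phi^\star).
$$

Together with (13) and (14), this gives

$$
\|v(f_\pi)-\gamma\sigma\pi\|_1\le C\delta+\big(\gamma\sigma/4+C\sqrt\delta+C\|\pi\|_1\big)\|\pi\|_1 .
$$

Thus there are constants $C_1$ and $t_0\in(0,1]$ such that, for $K_0$ large,

$$
\|v(f_\pi)-\gamma\sigma\pi\|_1\le C_1\delta+\tfrac12\gamma\sigma\|\pi\|_1\qquad\text{whenever }\|\pi\|_1\le t_0 . \tag{16}
$$

#### A.4.2 Duality gap

Let $t=2C_1\delta/(\gamma\sigma)$, which is at most $t_0$ for $K_0$ large. By (16), the continuous map $\pi\mapsto\pi-v(f_\pi)/(\gamma\sigma)$ sends $\{\|\pi\|_1\le t\}$ into itself. Brouwer's theorem gives a fixed point, at which $v(f_\pi)=0$.

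This model is feasible. By (12), (15) and weak duality,

$$
P_u^\star+e_K=g_K(\lambda_u^\star)\le D_K^\star\le P_K^\star\le\ell_0(f_\pi)\le P_u^\star+e_K+C\delta^2 . \tag{17}
$$

This proves the duality gap bound. Since $e_K\le C\delta$, it also gives $0\le P_K^\star-P_u^\star\le C\delta$.

#### A.4.3 Proof of (5)

Let $\xi=\mathcal E(f)-e_K\ge0$. Since $f_0\in\mathcal F_K$, we have $L(f,\lambda)\le L(f_0,\lambda)+\rho$. By (12), (14) and (11),

$$
\xi\le C\delta^2+\rho+\|d\|_2\big(\|v(f_0)\|_2+\|v(f)\|_2\big)\le C\omega^2+C\|d\|_2(\delta+\sqrt\xi).
$$

Hence $\sqrt\xi\le C(\omega+\|d\|_2)$. By (11), the same bound holds for $\mathcal E(f)+\|v(f)\|_2$. The first identity in (12) and the bound on $P_K^\star-P_u^\star$ now give (5).

#### A.4.4 Proof of (6)

Let $r=\|d\|_\infty=|d_i|$, and take $\pi=-t\operatorname{sgn}(d_i)\mathbf e_i$ with $0\le t\le t_0$. By (15) and (16),

$$
\mathcal E(f_\pi)+d^Tv(f_\pi)\le e_K+C\delta^2+C_1\delta r+Ct^2-\tfrac12\gamma\sigma tr .
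$$

Choose $t=c_1\min(1,r)$, with $c_1\le t_0$ small enough that $Ct^2\le\gamma\sigma tr/4$. The last two terms then sum to at most $-c_2\min(r,r^2)$, where $c_2=\gamma\sigma c_1/4$.

If $r\le1$, then $C_1\delta r\le c_2r^2/2+C\delta^2$. If $r>1$, then $C_1\delta r\le c_2r/2$ for $K_0$ large. In both cases,

$$
\mathcal E(f_\pi)+d^Tv(f_\pi)\le e_K+C\delta^2-c\min(\|d\|_2,\|d\|_2^2). \tag{18}
$$

By (12) and $\lambda^T\ell(\phi^\star)\le0$,

$$
g_K(\lambda)-g_K(\lambda_u^\star)\le\mathcal E(f_\pi)+d^Tv(f_\pi)-e_K .
$$

Similarly, $L(f,\lambda)\le L(f_\pi,\lambda)+\rho$ and $\mathcal E(f)\ge e_K$ give

$$
d^Tv(f)\le\mathcal E(f_\pi)+d^Tv(f_\pi)-e_K+\rho .
$$

Inserting (18) into these two inequalities proves (6). ∎

### A.5 Proof of Theorem 3.1: Superconvergence

A $\rho$-dual solution satisfies $g_K(\lambda)\ge g_K(\lambda_u^\star)-\rho$. By (6), $\min(\|d\|_2,\|d\|_2^2)\le C\omega^2$. Since $\omega\le2$, it follows that $\|d\|_2\le C\omega$. Inequality (5) then gives (3). The duality gap bound is part of Proposition 3.3.

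The pointwise bounds on $\delta_K$ follow from Lemma 3.2, because $K-k_0\ge K/2$. For the average bound, put $N'=\lceil N/2\rceil$. If $K_0\le N\le K<2N$ and $0\le i\le k_0$, then $N'\le K-i\le4N'$. By the Cauchy–Schwarz inequality,

$$
\sum_{K=N}^{2N-1}\delta_K^2\le(k_0+1)^2\sum_{K=N'}^{4N'}\epsilon_K^2\le CN^{1-2s-2a}.\qquad∎
$$

### A.6 Proof of Proposition 3.2: Lower bounds

The examples lie in Euclidean or sequence spaces, which are $L^2$ spaces over countable input sets. Except in the last example, we choose $\phi^\star$ and $z$ and set

$$
\ell_1(\phi)=\langle z,\phi-\phi^\star\rangle,\qquad \ell_0(\phi)=\tfrac12\|\phi-\phi^\star\|^2-\ell_1(\phi).
$$

Then $\phi^\star$ is optimal with multiplier $1$, and $\mathcal E(\phi)=\frac12\|\phi-\phi^\star\|^2$. Assumptions 3.1 and 3.4 hold if $z$ is not orthogonal to $\mathcal V$. The inequality in Assumption 3.5(2) holds with this $z$ and $\tau=0$.

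Suppose two minimizers of $\mathcal E$ over $\mathcal F_K$ have constraint values $\pm\zeta$, where $\zeta\ge0$. Then $g_K(\lambda)\le g_K(1)-|\lambda-1|\zeta$. So $\lambda=1$ is optimal and $V_K\ge\zeta$. Each example exhibits such a pair.

**Atomic classes.** In $\mathbb R^{K+1}$, let $\mathcal D=\{t\mathbf e_n:|t|\le1,\ n\le K+1\}$. Then $\mathcal F=\{x:\|x\|_1\le1\}$, and $\mathcal F_K$ consists of its $K$-sparse vectors. Take $\phi^\star=\mathbf 1/(2K+2)$ and $z=\mathbf e_1-\mathbf e_2$. The assumptions hold with $R=\sigma=2$, $M=4$, $\gamma=1/4$ and $A=\beta=\mu_0=1$.

The nearest points to $\phi^\star$ are obtained by deleting one coordinate. Deleting the first or the second gives $\zeta=1/(2K+2)$. This proves part 1.

**The exponent $s+1/2$ and exceptional widths.** Let $w_0=1$ and $w_n\in[0,1]$, with $\sum_{n\ge K}w_n^2\le CK^{-2s}$. Set

$$
\mathcal F=\{x:|x_n|\le2w_n\text{ for all }n\ge0\},\qquad \phi^\star=(0,w_1,w_2,\dots). \tag{19}
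$$

This set is compact, and Assumption 3.5(1) holds with $\gamma=1/4$. Let $Q_K=\{x\in\mathcal F:x_n=0\text{ for }n>K\}$, and take

$$
z=\mathbf e_0,\qquad \mathcal F_K=Q_{K-1}\cup\{x\in Q_K:|x_0|\ge w_K\}.
$$

The approximation error is $O(K^{-s})$. Mixtures of $\mathcal F_K$ and $\mathcal F_k$ lie in $Q_{\max(K,k)}\subseteq Q_{K+k-1}$, so (2) holds.

Both pieces of $\mathcal F_K$ have squared distance $\sum_{n\ge K}w_n^2$ from $\phi^\star$. This distance is attained at $(\pm w_K,w_1,\dots,w_K,0,\dots)$, so $V_K\ge w_K$. Taking $w_n=n^{-s-1/2}$ proves the first claim of part 2 for $s\ge1/2$. Taking $w_n=n^{-s}$ at powers of two, and $w_n=0$ at all other $n\ge1$, proves the second claim.

**The exponent $2s$ and irregular constraints.** Fix $r\in(0,s]$. Use (19) with $w_0=w_1=1$, let coordinates $0$ and $1$ of $z$ vanish, and set

$$
w_n=2^{-j(s+1/2)},\qquad z_n=(-1)^n2^{-j(r+1/2)}\qquad(2^j\le n<2^{j+1},\ j\ge1).
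$$

Let $\mathcal F_K$ consist of the $K$-sparse elements of $\mathcal F$. This family satisfies Assumption 3.3.

Write $K+1=2^j+p$ with $0\le p<2^j$. The nearest points to $\phi^\star$ keep coordinates $1,\dots,2^j-1$ and any $p$ coordinates of block $j$. Every complete block contributes zero to $\langle z,\phi^\star\rangle$. Keeping as many even coordinates as possible, or as many odd ones, gives

$$
\zeta=\min(p,2^j-p)\,2^{-j(s+r+1)} .
$$

Here $\min(p,2^j-p)$ is the distance from $K+1$ to the nearest power of two. For $N\ge8$, this distance is less than $N/16$ for at most $2(N/8+1)\le N/2$ of the widths $K\in[N,2N)$. Since $2^j\le2N$, the average of $V_K$ is at least $cN^{-s-r}$.

If $r=s$, then $z\in\mathcal V$ and all assumptions hold, which completes part 2. Taking $r<s$ proves the last claim of part 3.

**No mixing.** Take $\mathcal F=[-2,2]$, $\phi^\star=0$, $z=1$ and $\mathcal F_K=\{x\in\mathcal F:|x|\ge K^{-s}\}$. Then $\zeta=K^{-s}$.

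**A boundary solution.** Let $\mathcal F=\{(x,y):x^2\le y\le1\}$ and $B=1/(2^{s/2}-1)$. Set

$$
\ell_1=x,\qquad \ell_0=\tfrac12(x^2+y^2)+By-x .
$$

Then $\phi^\star=0$, $\lambda_u^\star=1$ and $\mathcal E=\frac12(x^2+y^2)+By$. Assumptions 3.1, 3.4 and 3.5(2) hold, the last with $z=(1,0)$ and $\tau=0$.

For an interval $I=[-q,p]\subseteq[-1,1]$, let

$$
S(I)=\{(x,y):x^2+[(p-x)(x+q)]_+\le y\le1\}.
$$

This is the part of $\mathcal F$ above the chord over $I$. It is convex, it grows as $I$ shrinks, and every point of $\mathcal F$ is within $(p+q)^2/4$ of it. Define

$$
I_K=[-K^{-s/2},(2K)^{-s/2}],\qquad \mathcal F_K=S(I_K)\cup S(-I_K).
$$

The approximation error is at most $K^{-s}$. For $k\le K$, we have $I_{K+k}\subseteq I_K\cap I_k\cap(-I_k)$. Thus the convex set $S(I_{K+k})$ contains $S(I_K)\cup\mathcal F_k$. This inclusion and its reflection prove (2).

Put $p=(2K)^{-s/2}$ and $q=K^{-s/2}$. The feasible directions of $S(I_K)$ at $(p,p^2)$ lie in the cone generated by $(1,2p)$ and $(-1,q-p)$. The gradient $(p,p^2+B)$ of $\mathcal E$ has nonnegative inner product with both, since $B(q-p)=p$. So $(p,p^2)$ minimizes $\mathcal E$ on $S(I_K)$. By symmetry, both points $(\pm p,p^2)$ minimize it on $\mathcal F_K$, and $\zeta=(2K)^{-s/2}$. ∎

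### A.7 Proof of Proposition 4.1: Last iterate convergence

Put $d_t=\lambda(t)-\lambda_u^\star$, $\omega=\delta_K+\sqrt\rho$ and $B=\max(1,\|\lambda_u^\star\|_2)$. Feasibility and complementary slackness give $\lambda_u^\star=[\lambda_u^\star+\eta\ell(\phi^\star)]_+$. Since the projection is nonexpansive,

$$
\|d_{t+1}\|_2^2\le\|d_t\|_2^2+2\eta\,d_t^Tv(f(t))+\eta^2\|v(f(t))\|_2^2 .
$$

If $\|d_t\|_2\le B$, then $\min(\|d_t\|_2,\|d_t\|_2^2)\ge\|d_t\|_2^2/B$. By (5) and (6), there are constants $c_3,C_3$ such that, for $\eta_0\le\min(1,1/c_3)$ small enough,

$$
\|d_{t+1}\|_2^2\le(1-c_3\eta)\|d_t\|_2^2+C_3\eta\,\omega^2 .
$$

Choose $K_1\ge K_0$ and $\rho_0$ so that $C_3\omega^2\le c_3$. Since $\|d_1\|_2\le B$, induction gives $\|d_t\|_2\le B$ for all $t$. Iterating the recursion yields

$$
\|d_t\|_2^2\le B^2e^{-c_3\eta(t-1)}+(C_3/c_3)\,\omega^2 .
$$

Substituting this into (5) proves the proposition. ∎
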